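# Faithful Embeddings of Graphical Models via Sparse Partial Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial orthogonality has been proposed as the way embeddings encode conditional independence. The known faithful construction spends $n$ numbers on each of $n$ variables, and its compressed version keeps only some of the independences, approximately. This paper asks when the *entire* independence structure of an undirected graphical model can be stored exactly with few numbers per variable. We represent a variable by the span of a few sparse vectors. If Markov boundaries have size at most $\Delta$, then $O(\Delta\log^3 n)$ nonzero entries per variable make partial orthogonality coincide with graph separation, for every conditioning set. More generally, the cost is polynomial in $\log n$ and the order of the largest subdivided clique, and subdivided cliques are the only obstruction for classes closed under subgraphs. For arbitrary graphs, $\mathrm{poly}(r,\log n)$ entries suffice for all conditioning sets of size at most $r$. In contrast, dense vectors need dimension $\Omega(n)$ even to represent a forest approximately.

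## 1 Introduction

An embedding table stores a few hundred numbers for each of many thousands of words. Jiang, Aragam and Veitch [JAV23] give evidence that these numbers encode conditional independence through *partial orthogonality*: two words are independent given others if their embeddings become orthogonal once the others are projected out. For this to be a general account of how independence is stored, the following question needs a positive answer. *Can partial orthogonality record a whole independence structure on $n$ variables with far fewer than $n$ numbers per variable?*

The theory of independence preserving embeddings (IPE) in [JAV23] leaves this open. It represents any undirected graphical model exactly, but in dimension $n$. It then shows that a random projection approximately keeps the orthogonalities given by Markov boundaries, in a dimension that grows exponentially with the size of those boundaries. That guarantee covers neither other conditioning sets nor dependences. We show that the loss is unavoidable for dense vectors of low dimension.

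A short description, however, need not be a vector of low dimension. Work on superposition [E+22] suggests that a word activates a few features from a very large dictionary. We therefore describe a variable by a few sparse vectors and count their nonzero entries. Independence is still read by projecting and testing orthogonality. With this change the question has a positive answer, even for graphs such as expanders that have no small balanced separators.

**Contributions**

1. If all Markov boundaries have size at most $\Delta$, we construct an exactly faithful embedding with $O(\Delta\log^3 n)$ nonzero entries per variable (Section 3). The bound is optimal up to polylogarithmic factors.

2. We remove the degree assumption. If the largest subdivided clique has order $h$, then $\mathrm{poly}(h,\log n)$ entries suffice. For every graph, $\mathrm{poly}(r,\log n)$ entries suffice for conditioning sets of size at most $r$ (Section 4).

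3. We prove a lower bound that matches up to a polynomial and logarithmic factors. This determines which subgraph-closed classes have faithful embeddings of polylogarithmic size. We also prove a linear lower bound for dense vectors (Section 5).

**Related work** Faithful Gaussians for undirected graphs are constructed in [LM07] and studied further in [Sad17, AAZ19]. Nested dissection [LRT79] makes such a representation sparse when the graph has small separators, but it gives about $\sqrt n$ entries for grids and a linear number for expanders.

The closest work concerns fault-tolerant connectivity labels, which decide separation from short labels using an *arbitrary* decoding algorithm. Labels are known for planar graphs [CGKT08]. In general graphs, $O(\log^2 n)$ bits handle any number of edge failures [LPS26], and $\tilde O(r^2)$ bits handle $r$ vertex failures [LPS25, Lon26], improving on [PPP24]. Those bounds have better exponents than ours. They do not give embeddings, where the decoder is fixed and all answers must come from one Gram matrix. Subdivided cliques also mark the limit of tractability for logic with connectivity predicates [P+22].

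Several of our tools are borrowed. The auxiliary variables are a Hubbard–Stratonovich transformation, and treating non-tree edges as corrections to a tree model appears in [SWW04]. Removing edges along cycles of low congestion follows [PY19, FH21]. Replacing the clusters of a hierarchy by cliques follows [PPP24], as does the idea behind our hard instances. One sampling argument is adapted from [BP19].

## 2 Independence Models and Sparse Embeddings

Throughout, $G=(V,E)$ is a simple graph with $n\ge2$ vertices, and $L=\lfloor\log_2 n\rfloor+1$. A vertex set is *connected* if it induces a nonempty connected subgraph. For distinct $s,t\notin F$, we write $s\perp_G t\mid F$ if $s$ and $t$ lie in different components of $G-F$.

### 2.1 Partial Orthogonality of Subspaces

**Definition 1 (Sparse Embedding).** An *embedding* assigns to each $v\in V$ a real matrix $\Phi_v$ with $d$ rows and column space $U_v\subseteq\mathbb R^d$. Its *size* is the largest number of nonzero entries in any $\Phi_v$. We write $s\perp_O t\mid F$ if the projections of $U_s$ and $U_t$ onto the orthogonal complement of $U_F=\sum_{v\in F}U_v$ are orthogonal.

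When each $\Phi_v$ has one column, this is the partial orthogonality of [JAV23]. An embedding of size $\sigma$ is stored as $\sigma$ values and their positions per variable, and all inner products are computed directly from these lists.

**Definition 2 (Faithful Embedding).** An embedding is *faithful to $G$ up to order $r$* if
$$s\perp_O t\mid F\iff s\perp_G t\mid F$$
for all $F$ with $|F|\le r$ and all distinct $s,t\notin F$. It is *faithful* if this holds for every $F$.

Both relations hold for two sets exactly when they hold for all pairs of their elements, so singletons are enough. If $G$ is an I-map of a distribution, an embedding faithful to $G$ is a subspace-valued IPE of that distribution. It is a faithful IPE when the distribution is faithful to $G$.

### 2.2 Gaussian Coordinates

We identify the linear combinations of $d$ independent standard normals with $\mathbb R^d$. Inner products are then covariances, and inner products of residuals are conditional covariances.

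Call a symmetric matrix *attractive* if its off-diagonal entries are nonpositive and its row sums are positive. The *graph* of a symmetric matrix records its nonzero off-diagonal entries. The next two lemmas are standard and are proved in Appendix A.1.

**Lemma 3.** *An attractive matrix $M$ is positive definite, and its principal submatrices and Schur complements are attractive. Moreover $M^{-1}\ge0$ entrywise, with $(M^{-1})_{st}>0$ exactly when $s$ and $t$ are connected in the graph of $M$.*

**Lemma 4.** *Let $Y$ be a centered Gaussian vector with at most $n$ entries. Suppose the graph of its precision matrix becomes a forest after deleting $j$ vertices. Then there are independent standard normals such that each $Y_v$ is a combination of $j$ fixed ones and at most $L$ others.*

In particular, a forest has a faithful embedding of size at most $L$.

## 3 Sparse IPE for Small Markov Boundaries

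Let $\Lambda$ be the identity plus the Laplacian of $G$. By Lemma 3, the Gaussian with precision $\Lambda$ is faithful, but it need not have sparse coordinates. We will take interactions out of $\Lambda$ until it does. Each removed interaction is stored in a noisy measurement, and conditioning on that measurement restores it. The measurement is given only to a few vertices, chosen so that conditioning restores the interaction whenever it is needed.

### 3.1 Deferring Interactions

Let $D$ be a finite family of *deferred interactions*. Each $\beta\in D$ has two distinct ends $a_\beta,b_\beta\in V$, a weight $w_\beta>0$, and a set of *holders* $H_\beta\subseteq V$. We require:

**(H)** Either $H_\beta$ is connected and each end lies in it or is adjacent to it, or $H_\beta=\emptyset$ and the ends are adjacent.

Let $\delta_\beta\in\mathbb R^V$ be the indicator of $a_\beta$ minus that of $b_\beta$. For $J\subseteq D$, put
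$$\Lambda_J=\Lambda-\sum_{\beta\in J}w_\beta\,\delta_\beta\delta_\beta^{T}.$$
Suppose $\Lambda_D$ is positive definite. Take $X\sim N(0,\Lambda_D^{-1})$ and independent standard normals $\xi_\beta$, and define
$$Z_\beta=\sqrt{w_\beta}\,(X_{a_\beta}-X_{b_\beta})+\xi_\beta,\qquad U_v=\operatorname{span}\big(X_v,\ Z_\beta: v\in H_\beta\big).\tag{3.1}$$
Given $F$, call $\beta$ *hidden* if $H_\beta\cap F=\emptyset$.

**Lemma 5.** *Let $s,t\notin F$, and let $J$ be the set of hidden interactions.*

*(a) If $s\perp_G t\mid F$, then $s\perp_O t\mid F$.*

*(b) $\operatorname{Cov}(X_s,X_t\mid U_F)=\operatorname{Cov}(X'_s,X'_t\mid X'_F)$, where $X'\sim N(0,\Lambda_J^{-1})$.*

*Proof.* The joint density of $(X,Z)$ is proportional to
$$\exp\Big(-\tfrac12x^T\Lambda x-\tfrac12\sum_\beta z_\beta^2+\sum_\beta\sqrt{w_\beta}\,z_\beta\,(x_{a_\beta}-x_{b_\beta})\Big).$$
Conditioning on $U_F$ fixes $X_F$ and every $Z_\beta$ that is not hidden. By (H), the holders of a hidden $\beta$ and its ends outside $F$ all lie in one component of $G-F$. Assign $Z_\beta$ to that component. The conditional density factorizes over components. Every generator of $U_s$ is either fixed or assigned to the component of $s$, and likewise for $t$. This proves (a).

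Observing the $Z_\beta$ with $\beta\notin J$ changes the precision of $X$ to $\Lambda_D+\sum_{\beta\notin J}w_\beta\delta_\beta\delta_\beta^T=\Lambda_J$. This proves (b). ∎

### 3.2 Construction from a Spanning Tree

We use the following fact, in which loops and parallel edges count as cycles.

**(C)** A multigraph with $N$ nodes, $1\le N\le n$, and at least $2N$ edges has a cycle of length at most $4L$.

To see this, repeatedly delete nodes of degree at most two. A nonempty multigraph of minimum degree at least three remains, and breadth-first search finds a cycle of length at most $2\log_2N+2$.

**Theorem 6.** *Every graph of maximum degree $\Delta\ge1$ has a faithful embedding of size $O(\Delta\log^3n)$.*

*Proof.* We may assume $G$ is connected, since components can use disjoint coordinates. Fix a rooted spanning tree. We defer every non-tree edge with weight one, working in rounds.

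Suppose $m\ge8$ non-tree edges remain. Let the *load* of a vertex be the number of them that contain it. Repeatedly cut off a minimal rooted subtree of total load at least $16$. Together with the remainder, this splits the tree into at most $m/8+1\le m/4$ connected parts, each of load at most $16\Delta$.

Contract the parts. By (C), the remaining non-tree edges contain at least $m/(8L)$ edge-disjoint cycles. Defer one edge from each cycle, with the union of the parts on that cycle as its holders. A vertex becomes a holder at most $16\Delta$ times in this round. After $O(L^2)$ rounds fewer than eight edges remain, and we defer these with holder set $V$.

Condition (H) holds, and the graph of $\Lambda_D$ is the spanning tree. Each $U_v$ has $O(\Delta L^2)$ generators, and by Lemma 4 each has at most $2L+1$ nonzero entries.

Fix $F$, and delete the hidden edges from $G-F$ in the order in which they were deferred. When an edge is deleted, its holder set misses $F$. Its ends are therefore still joined inside that set by tree edges and edges deferred later. So no deletion changes the components. By Lemmas 3 and 5(b), $\operatorname{Cov}(X_s,X_t\mid U_F)>0$ whenever $s$ and $t$ are connected in $G-F$. Lemma 5(a) gives the other direction. ∎

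For a distribution with positive density, the neighbors of a vertex in the minimal I-map form its Markov boundary. So $\Delta$ is the largest size of a Markov boundary.

## 4 Sparse IPE for General Graphs

A general word such as "animal" may have a huge Markov boundary. The construction above would make it hold too many measurements. We now show that large degrees are not themselves an obstacle.

### 4.1 Existence and Universality

Let $h(G)$ be the largest $h$ such that $G$ contains a subdivision of the complete graph on $h$ vertices. Then $h(G)\le\Delta+1$. Also $h(G)$ is bounded on planar graphs and on every class that excludes a minor.

**Theorem 7.** *Let $G$ be any graph, let $h=h(G)$ and $r\ge1$, and put*
$$K=\min\{16(24h^2+L),\ 128\,r^2L^2\}.$$
*Then $G$ has an embedding of size $O(K^5L^7)$ that is faithful up to order $r$.*

Taking $r=n$ gives a faithful embedding of size $\mathrm{poly}(h,\log n)$. The second term of the minimum gives size $\mathrm{poly}(r,\log n)$ with no assumption on $G$. In particular, it applies to a minimal I-map of every distribution.

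### 4.2 Construction of the Embedding

We alternate between deferring interactions and Gaussian elimination.

**Clusters.** Every connected graph has a path whose removal leaves components with at most half of the vertices. To find one, start at the root of a depth-first search tree and descend as long as some child's subtree has more than half of the vertices. The subtrees hanging off this path are pairwise nonadjacent.

The components of $G$ are the *clusters* of depth one. Each cluster $C$ gets such a path $P_C$, its *spine*, and its children are the components of $G[C\setminus P_C]$. The spines partition $V$, and all depths are at most $L$. The *home* of a vertex is the cluster whose spine contains it. A vertex or spine has the depth of its home cluster. Every neighbor of $C$ outside $C$ lies on the spine of a proper ancestor.

**Links.** A *link* $e$ has two distinct ends whose homes are nested or equal, a positive weight, and a *carrier* $S_e$. Either $S_e=\emptyset$ and $e$ is an edge of $G$, or $S_e$ is a cluster that is adjacent to both ends and is a proper descendant of both homes. A *bundle* is a nonempty set of links with the same ends, and its weight is their total weight. A *live pair* is a pair of vertices joined by at least one live link.

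> **Algorithm 1.** Start with $M=\Lambda$. Each edge that is not a spine edge is a live link with weight one and empty carrier. For $\ell=L,\dots,1$:
>
> 1. **Thin.** Defer bundles of live links that meet spines of depth $\ell$, until each such spine meets at most $K$ live pairs. When $\beta$ is deferred, its links stop being live and $w_\beta\delta_\beta\delta_\beta^T$ is subtracted from $M$.
> 2. **Eliminate.** For each cluster $C$ of depth $\ell$, with spine $P$, let $\partial C$ be the set of vertices outside $P$ with a live link to $P$. The live links meeting $P$ stop being live and are called *kept*. Record $M_C=M_{P,P}$ and $R_C=-M_C^{-1}M_{P,\partial C}$. For each pair $\{a,b\}\subseteq\partial C$, create a live link with carrier $C$ and weight $M_{a,P}M_C^{-1}M_{P,b}$. Replace $M$ by the Schur complement of $M_C$.

Deferring preserves row sums. By Lemma 3 and induction, $M$ stays attractive, and $-M_{ab}$ is the total weight of spine edges and live links between $a$ and $b$. Since spines are connected, $M_C^{-1}$, $R_C$ and the new weights are entrywise positive.

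The set $\partial C$ has at most $K$ vertices, all adjacent to $C$. So the new links satisfy the definition, and each cluster carries at most $K^2$ links. During the thinning at stage $\ell$, live links have ends of depth at most $\ell$, and their nonempty carriers have depth greater than $\ell$.

**Guards.** Given $F$, a link is *open* if $F$ misses its ends and its carrier. A spine edge is open if $F$ misses its ends. The main combinatorial step is the following.

**Lemma 8.** *The thinning steps can be carried out so that each deferred bundle $\beta$ has a* guard *$B_\beta\subseteq V$ with these properties.*

**(G1)** *Either $B_\beta$ is connected, contains one end of $\beta$, and contains or is adjacent to the other, or $B_\beta=\emptyset$ and $\beta$ is a single link.*

**(G2)** *Suppose $\beta$ is deferred at stage $\ell$, $|F|\le r$, $F\cap B_\beta=\emptyset$, and some link of $\beta$ is open. Then the ends of $\beta$ are joined by a path of open spine edges of depth at most $\ell$ and open links that are live just after $\beta$ is deferred.*

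**(G3)** *Each vertex lies in $O(K^2L^4)$ guards.*

**Holders.** Restoring an interaction inside a cluster changes the effect of eliminating that cluster. So a vertex that can restore it must also hold the deferred links carried by the cluster. Put $A(\emptyset)=\emptyset$ and
$$A(C)=C\ \cup\bigcup_{\beta\text{ has an end in }C}B_\beta,\qquad H_\beta=B_\beta\cup\bigcup_{e\in\beta}A(S_e).\tag{4.1}$$
The embedding of Theorem 7 is (3.1), with $D$ the set of deferred bundles. Lemma 8 is proved in Appendix A.2, and Theorem 7 in Appendix A.3.

## 5 Limits of Compression

### 5.1 Sparse Embeddings

The parameters in Theorem 7 are necessary, even though entries may be arbitrary real numbers.

**Theorem 9.** *Let $\kappa=\min\{h(G),r+2\}\ge2$. There is a spanning subgraph of $G$ for which every embedding that is faithful up to order $r$ has size $\Omega(\kappa/\log\kappa)$.*

Passing to a subgraph is necessary, because a complete graph has a faithful embedding of size two. (Give each vertex one private and one shared coordinate.) Applied to a clique on $\Delta+1$ vertices, Theorem 9 shows that Theorem 6 is optimal up to polylogarithmic factors. Theorems 7 and 9 with $r=n$ give a characterization.

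**Corollary 10.** *Let $\mathcal G$ be a class of graphs closed under subgraphs. Its members have faithful embeddings of size $(\log n)^{O(1)}$ if and only if they satisfy $h(G)\le(\log n)^{O(1)}$.*

### 5.2 Dense Embeddings

Exact faithfulness can require $d\ge n/2$ even for subspaces, as a perfect matching shows. For single vectors, approximation does not help. Write $\rho_{st\mid u}$ for the cosine between the residuals of the vectors of $s$ and $t$ after the vector of $u$ is projected out.

**Proposition 11.** *Let $G$ consist of a path on $2m+1$ vertices and $2m$ isolated vertices. Assign pairwise nonparallel unit vectors in $\mathbb R^d$ to its vertices. Suppose that for some $\tau\ge0$ and all distinct $s,t,u$, we have $|\rho_{st\mid u}|\le\tau$ if $s\perp_Gt\mid u$, and $|\rho_{st\mid u}|>2\tau$ otherwise. Then $d\ge m=(n-1)/4$.*

By Lemma 4, the same graph has an exactly faithful embedding by single vectors with at most $L$ nonzero entries. Both lower bounds are proved in Appendix A.4.

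## 6 Conclusion

Partial orthogonality can store the full independence structure of a graphical model with polylogarithmically many numbers per variable, provided the graph has no large subdivided clique. For small conditioning sets it can do so for every graph.

These results concern what embeddings can represent. They do not show that training finds such embeddings, and they give no lower bound on the nonzero partial correlations. The exponents in Theorem 7 have not been optimized. It remains open whether one sparse vector per variable can replace the subspace in Theorem 6.

## A Additional Proofs

### A.1 Gaussian Coordinates

*Proof of Lemma 3.* Strict diagonal dominance gives positive definiteness. Write $M=c(I-Q)$ with $c$ larger than every diagonal entry. Then $Q\ge0$ has row sums below one, so $M^{-1}=c^{-1}\sum_{i\ge0}Q^i$. This gives the sign pattern of the inverse.

Deleting rows and columns cannot decrease the remaining row sums. For the Schur complement $M'=M_{S,S}-M_{S,P}M_{P,P}^{-1}M_{P,S}$, the subtracted matrix is entrywise nonnegative. Also
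$$M'\mathbf 1=(M\mathbf 1)_S-M_{S,P}M_{P,P}^{-1}(M\mathbf 1)_P\ge(M\mathbf 1)_S>0.\qquad∎$$

*Proof of Lemma 4.* Decompose the forest by recursively removing a centroid from each tree. The recursion has depth at most $L$. Apply Gram–Schmidt to $Y$, taking first the $j$ deleted vertices and then the centroids in order of depth.

When a centroid $v$ is reached, no other vertex of its current tree has been processed. The neighbors of that tree are deleted vertices or centroid ancestors of $v$. By the Markov property, $Y_v$ is a combination of the variables at these neighbors and one new normal. By induction, it involves only the normals of the deleted vertices, of $v$, and of the centroid ancestors of $v$. ∎

### A.2 Thinning

We use two published results. A graph of average degree at least $4j$ has a $j$-connected subgraph [Mad72]. In a $10j$-connected graph, any $j$ disjoint pairs of vertices can be joined by $j$ vertex-disjoint paths [TW05].

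**Lemma 12.** *Let $k=24h(G)^2$. Let $W\subseteq V$, and let $\mathcal S$ be a family of disjoint connected sets that avoid $W$. At most $k(|W|+|\mathcal S|)$ pairs $(u,S)\in W\times\mathcal S$ have $u$ adjacent to $S$.*

*Proof.* Write $h=h(G)$. If the bound fails, the bipartite graph of adjacent pairs has a $12h^2$-connected subgraph. In it, choose $h+1$ vertices of $W$, and choose $h$ neighbors of each, all distinct.

Deleting the $h+1$ vertices leaves connectivity at least $10h^2\ge10\binom{h+1}2$. So we can join the chosen neighbors in pairs to obtain a subdivided clique with $h+1$ branch vertices, all in $W$. Each member of $\mathcal S$ lies on at most one of its paths and can be replaced by a path of $G$. This contradicts the definition of $h$. ∎

*Proof of Lemma 8.* Fix a stage $\ell$. Put $\theta=32K^2L$, and note that $K\ge16L$. We work in rounds.

**Parts.** Call a spine of depth $\ell$ *heavy* if it meets more than $K$ live pairs. Call the live pairs that meet heavy spines *current*, and let $m>0$ be their number. Each current pair meets exactly one heavy spine, so there are $p\le m/K$ heavy spines. The ends of current pairs lie on at most $Lp$ spines.

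The *load* of a vertex is the number of current pairs containing it. A *hub* is a vertex of load greater than $\theta$. Cut each of these spines into subpaths, called *parts*, as follows. Each hub is a part by itself. Scan each remaining stretch and close a part as soon as its total load exceeds $\theta$, with at most one leftover part per stretch. Parts other than hubs are *light*, and have load at most $2\theta$.

At most $q=2m/\theta$ parts have load greater than $\theta$. On each spine, the number of leftover parts exceeds the number of hubs by at most one. So the spines are cut at most $2q$ times in total, and the number $N$ of parts satisfies
$$N\le Lp+2q\le2Lm/K\le m/8.\tag{A.1}$$
Let $\mathcal P$ consist of the hubs and all parts of spines that were cut at least once. Then $|\mathcal P|\le5q$.

Choose one live link for each current pair. To *defer a pair* means to defer all its live links as one bundle. We show that at least $m/(16L)$ current pairs can be removed in this round.

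**Case 1: at least $m/2$ current pairs contain no hub.** These pairs form a multigraph on the light parts. By (C) and (A.1), it has at least $m/(16L)$ edge-disjoint cycles. Defer one pair from each cycle. Its guard is the union of the parts on the cycle and the carriers of the chosen links of the other pairs on the cycle. This set is connected and contains both ends. The rest of the cycle gives the path in (G2).

**Case 2: at least $m/2$ current pairs contain a hub, and $K=16(k+L)$.** Group these pairs into *classes* according to the two parts containing their ends. We claim that there are at most $m/4$ classes. There are three kinds.

First, one part may be an uncut light spine $P_C$ of depth $\ell$. Then the hub is adjacent to $C$. These clusters are disjoint and contain no hubs, so Lemma 12 allows at most $k(p+q)$ such classes.

Second, one part may be an uncut light spine of depth less than $\ell$. Then the hub has depth $\ell$, and the spine belongs to an ancestor of its home. There are at most $Lq$ such classes.

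Third, both parts may lie in $\mathcal P$. Take one link from each such class, and name its ends $u$ and $b$, with $u$ a hub. Split these links into at most $L$ groups by the depth of the carrier, with one group for empty carriers. Within a group, distinct carriers are disjoint from each other and from all parts.

Fix a group. Put each hub in a set $W$ independently with probability $1/2$. Independently, let each nonempty carrier $C$ in the group pick a uniform vertex of $\partial C$. If that vertex lies in a part of $\mathcal P$ not placed in $W$, merge $C$ into that part. The parts of $\mathcal P$ outside $W$, so enlarged, are disjoint connected sets that avoid $W$.

For each link in the group, with probability at least $1/(4K)$ we have $u\in W$, $b\notin W$, and $u$ adjacent to the enlarged part of $b$. Distinct classes give distinct adjacent pairs. By Lemma 12, the group has at most $4Kk|\mathcal P|$ classes.

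The total number of classes is therefore at most
$$kp+(k+L)q+20kKLq\ \le\ \frac m{16}+2K^2Lq\ =\ \frac{3m}{16}.$$
This proves the claim. So there are at least $m/8$ disjoint couples of pairs, with both pairs of a couple in the same class. The two pairs of a couple join the same hub to the same light part $I$, because a class of two hubs contains only one pair.

Defer the first pair of each couple. Its guard is $I\cup S_e$, where $e$ is the chosen link of the second pair. Then (G1) holds, and $I$ and $e$ give the path in (G2).

**Case 3: at least $m/2$ current pairs contain a hub, and $K=128r^2L^2$.** Go through these pairs one at a time.

- If a pair joins a hub to a light part $I$, and $e$ is its chosen link, defer the pair with guard $I\cup S_e$ provided that (G2) holds.
- If a pair joins two hubs, go through its live links. Defer each by itself with the empty guard provided that (G2) holds.

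In both situations (G1) holds. Let $m'$ be the number of these pairs that remain live. For each of them, (G2) failed. So each has a live link $e$ and a set $F_e$ of size at most $r$ with two properties. The set $F_e$ misses $S_e$ and the two parts at the ends of $e$. Also, the ends of $e$ are not joined by spine edges of depth at most $\ell$ and live links of other pairs that are all open for $F_e$.

Mark each part with probability $1/(2r)$ and each cluster with probability $1/(2rL)$, all independently. Call $e$ *good* if its two parts and its carrier, if nonempty, are marked, and no part or cluster that meets $F_e$ is marked. At most $r$ parts and $rL$ clusters meet $F_e$. So $e$ is good with probability at least
$$\frac1{(2r)^2}\cdot\frac1{2rL}\cdot\frac12\cdot\frac12=\frac1{32r^3L}.$$

The good links form a forest on the marked parts. Indeed, if $e$ lay on a cycle of good links, all parts and carriers of that cycle would be marked, and so would miss $F_e$. The rest of the cycle would then join the ends of $e$, a contradiction.

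Taking expectations gives $m'/(32r^3L)\le N/(2r)$. By (A.1), $m'\le32r^2L^2m/K=m/4$. So at least $m/4$ pairs were removed.

**Counting guards.** In one round, a light part enters at most one guard per current pair meeting it. A carrier enters at most one guard per link that it carries. So a vertex enters at most $2\theta+K^2L=65K^2L$ guards.

Since $m\le n^2$ shrinks by a factor of at least $1-1/(16L)$ in each round, the stage ends after $O(L^2)$ rounds. There are $L$ stages, which gives (G3). ∎

### A.3 Faithfulness and Size

We first describe the effect of running only part of Algorithm 1.

**Lemma 13.** *Let $\mathcal C$ be a family of clusters closed under taking descendants. Let $J\subseteq D$ satisfy:*

*(i) $J$ contains every deferred bundle with an end on the spine of a cluster in $\mathcal C$;*

*(ii) every link in a bundle of $J$ has its carrier empty or in $\mathcal C$.*

*Then $\Lambda_J$ is positive definite. Let $X'\sim N(0,\Lambda_J^{-1})$, and let $V^*$ be the union of the spines of the clusters outside $\mathcal C$. The precision matrix of $X'_{V^*}$ is attractive. Its graph consists of the spine edges in $V^*$ and the links within $V^*$ that lie in no bundle of $J$ and have carrier empty or in $\mathcal C$. Moreover,*
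$$X'_{P_C}=R_CX'_{\partial C}+Y_C\qquad(C\in\mathcal C),\tag{A.2}$$
*where the vectors $Y_C\sim N(0,M_C^{-1})$ are independent of each other and of $X'_{V^*}$.*

*Proof.* Run Algorithm 1, performing only the deferrals in $J$ and the eliminations in $\mathcal C$. Before $C$ is eliminated, the rows of $P_C$ are changed only by deferrals with an end in $P_C$ and by eliminations of descendants of $C$. For $C\in\mathcal C$, all of these are performed. By induction, eliminating $C$ produces the same $M_C$, $R_C$ and links as in the full run.

By (ii), every link that is subtracted has been created. So the matrix stays attractive and ends with the stated graph.

A deferral at stage $\ell$ changes only entries whose two indices have depth at most $\ell$. It therefore commutes with all earlier eliminations. Hence this run is block Gaussian elimination of $\Lambda_J$. Its pivots and final block are positive definite, and (A.2) is the resulting factorization of $X'$. ∎

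*Proof of Theorem 7.* Lemma 13, with all clusters and $J=D$, shows that $\Lambda_D$ is positive definite.

We check (H). By (G1), each $A(C)$ is connected. If $B_\beta\ne\emptyset$, it contains an end of $\beta$, which is adjacent to every nonempty carrier in $\beta$. So $H_\beta$ is connected and satisfies (H). If $B_\beta=\emptyset$, then $\beta$ is a single link $e$ and $H_\beta=A(S_e)$, so (H) holds again. By Lemma 5(a), separation implies partial orthogonality.

**Size.** Apply (A.2) to $X$. By induction on depth, $X_v$ is a combination of $Y_v$ and the $Y_a$ with $a\in\partial C$ for some cluster $C\ni v$. These are at most $KL+1$ variables on at most $L$ spines. The graph of $M_C$ is a path with at most $K$ chords. By Lemma 4, each $X_v$, and hence each $Z_\beta$, has $O(KL^2)$ nonzero entries.

Let $c=O(K^2L^4)$ be the bound in (G3). If $v\in A(C)$, then $C$ contains $v$ or an end of a bundle whose guard contains $v$. So $v\in A(C)$ for at most $(2c+1)L$ clusters. Each carries at most $K^2$ links. Thus $v$ holds at most $c+(2c+1)LK^2=O(K^4L^5)$ bundles, and the size is $O(K^5L^7)$.

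**Dependence.** Fix $F$ with $|F|\le r$. We must show that vertices connected in $G-F$ are not partially orthogonal.

Call $C$ *active* if $A(C)$ meets $F$. Ancestors of active clusters are active, and so are the homes of the vertices of $F$. Let $\mathcal C$ be the family of inactive clusters, and let $J$ be the set of hidden bundles.

By (4.1), a bundle that is not hidden has a guard meeting $F$ or a link with an active carrier. In both cases its ends have active homes. This gives condition (i) of Lemma 13, and (ii) is immediate from (4.1). Take $X'$ and $V^*$ from that lemma, and note that $F\subseteq V^*$. Write
$$\gamma(s,t)=\operatorname{Cov}(X'_s,X'_t\mid X'_F).$$
By Lemma 5(b), it suffices to show that $\gamma(s,t)>0$ when $s$ and $t$ are connected in $G-F$.

*Step 1: connectivity is preserved.* Follow the full run of Algorithm 1 with a multigraph $\Gamma$, initially $G-F$. When a hidden bundle is deferred, delete its links from $\Gamma$. When a cluster $C$ is eliminated, add the open links that it creates, and delete $P_C$ if $C$ is inactive.

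No step disconnects two vertices that remain in $\Gamma$. For a deferral, this follows from (G2), since $B_\beta\subseteq H_\beta$ misses $F$.

Now consider an inactive $C$ after the thinning of its stage. The spines of its proper descendants are gone, and so are all deferred links at $P_C$. So every neighbor of $P_C$ in $\Gamma$ lies in $\partial C\setminus F$. Since $C$ misses $F$, the new links among these neighbors are open, and deleting $P_C$ is harmless.

*Step 2: active spines.* The final $\Gamma$ has vertex set $V^*\setminus F$. Each of its edges lies in the graph described in Lemma 13, except possibly an open link with an active carrier $C$.

Such a link can be replaced by a kept link into $P_C$, a subpath of $P_C$, and a kept link out of $P_C$. All of these are open, because $C$ misses $F$, and they lie within $V^*$. Their carriers are empty or smaller than $C$. By induction on $|C|$, all exceptional links can be replaced.

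Lemma 3 now shows that $\gamma\ge0$ on $V^*\setminus F$, with strict inequality for vertices connected in $G-F$.

*Step 3: inactive spines.* Let $V_\ell$ consist of $V^*\setminus F$ and the inactive spines of depth at most $\ell$. We extend the conclusion of Step 2 from $V_{\ell-1}$ to $V_\ell$, allowing $s=t$.

Conditioning on $X'_F$ does not affect the $Y_C$ in (A.2). Since $R_C$ and $M_C^{-1}$ are entrywise positive, expanding $\gamma(s,t)$ by (A.2) gives only nonnegative terms. So $\gamma\ge0$ on $V_\ell$, and $\gamma(s,t)>0$ if $s$ and $t$ lie on the same inactive spine of depth $\ell$.

Let $s,t\in V_\ell$ be any other two vertices connected in $G-F$. By Step 1, they are connected in $\Gamma$ after the thinning of stage $\ell$. If $s$ lies on an inactive spine $P_C$ of depth $\ell$, that spine therefore has a neighbor $s'\in\partial C\setminus F$ in $\Gamma$. If instead $s\in V_{\ell-1}$, put $s'=s$. Define $t'$ in the same way.

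Inactive clusters are connected and miss $F$, so $s',t'\in V_{\ell-1}$ are connected in $G-F$. The expansion of $\gamma(s,t)$ contains a positive multiple of $\gamma(s',t')$, which is positive by induction. Since $V_L=V\setminus F$, the proof is complete. ∎

### A.4 Lower Bounds

*Proof of Theorem 9.* Fix a subdivided clique in $G$ with $\kappa$ branch vertices. Any set of pairs of branch vertices defines a spanning subgraph, whose edges are those of the corresponding paths. In it, two branch vertices are separated by the other $\kappa-2\le r$ exactly when their pair was not chosen.

Suppose all these subgraphs have embeddings of size at most $\sigma$ that are faithful up to order $r$. The matrices of the branch vertices then realize $2^{\binom\kappa2}$ different patterns of answers to these $\binom\kappa2$ queries.

After deleting or adding zero rows and columns, we may assume that each of the $\kappa$ matrices is $\kappa\sigma\times\sigma$. There are at most $(\kappa\sigma^2)^{\kappa\sigma}$ ways to choose $\sigma$ positions in each to contain its nonzero entries. Fix such a choice, leaving $\kappa\sigma$ real unknowns.

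Replacing $\Phi_s$ and $\Phi_t$ by their residuals amounts to row and column operations. Hence
$$s\perp_Ot\mid F\iff\operatorname{rank}\big([\Phi_s\ \Phi_F]^T[\Phi_t\ \Phi_F]\big)=\operatorname{rank}\big(\Phi_F^T\Phi_F\big).$$
The rank of a real matrix $Q$ is determined by which coefficients of the characteristic polynomial of $Q^TQ$ vanish. So all answers are determined by the zero pattern of at most $\kappa^3\sigma$ polynomials, each of degree at most $4\kappa\sigma$.

By [RBG01], polynomials in $u$ unknowns whose degrees sum to $g$ have at most $\binom{u+g}{u}\le(g+1)^u$ zero patterns. Therefore
$$2^{\binom\kappa2}\le(5\kappa^5\sigma^4)^{\kappa\sigma}.$$
So either $\sigma>\kappa$, or $\sigma\ge(\kappa-1)/(2\log_2(5\kappa^9))$. ∎

*Proof of Proposition 11.* Number the path $0,\dots,2m$. Some triple is not separated, so $\tau<1/2$. Let $\eta(s,t)>0$ be the sine of the angle between the vectors of $s$ and $t$. It equals the operator norm of the difference of the projections onto their lines, so it satisfies the triangle inequality.

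The Gram determinant of the vectors of $s,t,u$ can be computed in two ways:
$$\eta(s,u)^2\eta(u,t)^2(1-\rho_{st\mid u}^2)=\eta(s,u)^2\eta(s,t)^2(1-\rho_{ut\mid s}^2).$$
If $u$ lies between $s$ and $t$ on the path, this gives
$$\frac{\eta(u,t)^2}{\eta(s,t)^2}\le\frac{1-4\tau^2}{1-\tau^2}\le e^{-3\tau^2}.$$
Apply this $m$ times from each end of the path. Both $\eta(m,2m)$ and $\eta(0,m)$ are then at most $e^{-3\tau^2m/2}\eta(0,2m)$. The triangle inequality forces $2m\tau^2\le\frac43\ln2<1$.

Now project the vector of vertex $0$ out of the vectors of the isolated vertices, and normalize. The Gram matrix $Q$ of these $2m$ residuals has off-diagonal entries of magnitude at most $\tau$. So
$$d\ge\operatorname{rank}Q\ge\frac{(\operatorname{tr}Q)^2}{\operatorname{tr}(Q^2)}\ge\frac{2m}{1+2m\tau^2}\ge m.\qquad∎$$
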